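# Whole-surface inference and minimax rates for spatial function-on-function quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fidan, Beyaztas and Bandyopadhyay (2026) introduced spatial function-on-function quantile regression. Their limit theorem keeps the spline dimensions fixed, is centered at pseudo-true targets, and assumes independent reduced-form observations. This paper removes all three restrictions. First, we show that the original two-stage estimator can be inconsistent, and we prove a Bahadur representation with growing spline dimensions for a smoothed instrumental-variable estimator. It holds under simultaneous spatial feedback, without mixing or geometric conditions on the network. Second, we obtain asymptotically exact confidence bands for the true regression and spillover surfaces, jointly over both arguments and the quantile level. Third, a data-driven truncation attains the minimax sup-norm rate for each surface over an explicit range of smoothness. The matching lower bound shows that whole-surface $\sqrt n$ accuracy is impossible uniformly over these classes.

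## 1 Introduction

When a monitoring network records one pollution curve per station, one wants to know at which times a local predictor matters, at which times the neighboring stations matter, and whether the answers change during extreme episodes. Fidan, Beyaztas and Bandyopadhyay (2026), henceforth FBB, study these questions for Italian PM$_{2.5}$ data. Their spatial function-on-function quantile regression (SFoF-QR) has a regression surface $\beta_\tau(t,s)$ and a spillover surface $\rho_\tau(t,u)$. Interpreting estimates of these surfaces requires confidence statements that cover the true surfaces everywhere at once.

Methodologically, this is an ill-posed instrumental-variable (IV) problem. For independent data with exogenous curves, Kato (2012) gives minimax rates in functional quantile regression, and Dette and Tang (2021) give bands in function-on-function mean regression. For nonparametric mean IV regression, Chen and Christensen (2018) and Chen, Christensen and Kankanala (2025) obtain optimal sup-norm rates, bands and adaptation. For the nonlinear quantile IV problem, available results include $L^2$ rates (Horowitz and Lee, 2007), inference on fixed functionals (Chen and Pouzo, 2015) and adaptive tests (Ai, Chen and Wu, 2027). None of these papers treats simultaneous spatial interaction.

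Among spatial autoregressive (SAR) models, Su and Yang (2011) extend the IV quantile regression of Chernozhukov and Hansen (2006) to scalar responses with finitely many parameters. The closest growing-dimension theory is that of Hoshino (2024). It gives $L^2$ rates and pointwise normality for a functional SAR mean model with scalar covariates and bounded-range interaction. Jiang, Wang, Wu and Xu (2025) develop limit theorems without a metric by tracking the effect of resampling one innovation, a device that we also use.

Theorem 3.1 of FBB states $\sqrt n$-normality around a pseudo-true coefficient vector of fixed dimension. Their Remark 3.1 leaves growing-dimension, whole-surface theory open. Two further obstacles are established in Section S1. Their independence assumption cannot hold with nondegenerate spatially lagged instruments. Moreover, under heteroskedasticity their estimator need not converge to the solution of the IV moment condition, so a different estimator is needed.

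We make three contributions.

(i) We linearize a smoothed IV quantile estimator under SAR dependence, simultaneously for all linear contrasts. The sieve dimension $K$ and the smallest singular value $s_n$ of the Jacobian need only make $K^2/s_n^4$ polynomially smaller than $n$. Hoshino's pointwise theorem for the mean requires the stronger condition $K^3/s_n^8=o(n)$.

(ii) We prove a whole-surface Gaussian approximation centered at the true surfaces, and we justify bootstrap bands.

(iii) We determine the minimax sup-norm rates of both surfaces and attain them adaptively.

Section 2 describes the model, and Section 3 presents the estimator and its theory. Section 4 verifies the assumptions in an explicit family and gives the lower bound. Section 5 concludes. Proofs are in the supplementary material.

## 2 Model and notation

We observe curves $(Y_i,X_i)$, $i=1,\dots,n$, on $[0,1]$. The weight matrix $W=(w_{ij})$ is nonnegative, with zero diagonal and unit row sums, and $\widetilde Y_i=\sum_jw_{ij}Y_j$. We condition on $W$ and on all predictors, so the $X_i$ may be spatially dependent.

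Let $\mathcal T\subset(0,1)$ be a compact interval, possibly a single point. For $a=(\tau,t)\in\mathcal A=\mathcal T\times[0,1]$, the model is

$$Y_i(t)=\alpha_\tau(t)+\int_0^1X_i(s)\beta_\tau(t,s)\,ds+\int_0^1\widetilde Y_i(u)\rho_\tau(t,u)\,du+e_{ia},\qquad \Pr(e_{ia}\le0)=\tau,\tag{2.1}$$

with continuous surfaces. Put $D_i=(1,X_i,\widetilde Y_i)$ and $\theta_a=(\alpha_\tau(t),\beta_\tau(t,\cdot),\rho_\tau(t,\cdot))$. Then (2.1) reads $Y_i(t)=\langle D_i,\theta_a\rangle+e_{ia}$.

The letter $f$ stands for either $\beta$ or $\rho$. We write $|\cdot|$ for the Euclidean norm, and matrices carry the spectral norm. Positive constants $c,C$ may change from line to line. We fix a sequence $\Lambda=\Lambda_n$ with $\log n\le\Lambda=n^{o(1)}$.

## 3 Parameter estimation

The procedure has three steps. We expand $\theta_a$ in splines, minimize a smoothed version of the structural IV moment at each point of a grid in $\mathcal A$, and interpolate. No fitted value is substituted for the spatial lag.

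### 3.1 Spline basis expansion and sieve representation

Fix a spline degree of at least one. Start from the polynomials of that degree, insert the knots $\frac12,\frac14,\frac34,\frac18,\dots$ one at a time, and orthonormalize. This gives a basis $\phi_1=1,\phi_2,\dots$ of $L^2[0,1]$ whose initial segments span quasi-uniform B-spline spaces. The stability and local support of B-splines (de Boor, 2001) give

$$ck\le\sum_{j\le k}\phi_j(x)^2\le Ck,\qquad \sum_{j\le k}\{\phi_j(x)-\phi_j(x')\}^2\le Ck^3|x-x'|^2.\tag{3.1}$$

Let $\Pi_k$ be the projection on the first $k$ basis functions. Let $\mathcal H^r$ be the Hilbert space with norm $\|g\|_r^2=\sum_kk^{2r}\langle g,\phi_k\rangle^2$.

We suppose that $X_i\in\mathcal H^{r_\beta}$ and $Y_i\in\mathcal H^{r_\rho}$ for some $r_\beta,r_\rho\ge0$. The value zero requires no path smoothness. Parameters are measured in $\mathbb H=\mathbb R\times\mathcal H^{-r_\beta}\times\mathcal H^{-r_\rho}$ and regressors in its dual. Both norms are written $\|\cdot\|$.

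The sieve $\mathbb H_K$ keeps the intercept and the first $K_f$ basis functions in block $f$, so its dimension is $K=1+K_\beta+K_\rho$. Let $\theta_{aK}$ be the projection of $\theta_a$ on $\mathbb H_K$. For a constant $M$, let $\Theta_K=\{\theta\in\mathbb H_K:\|\theta\|\le M\}$.

### 3.2 Estimation via smoothed instrumental quantile moments

Let $Z_i\in\mathbb R^L$ be instruments computed from the predictors and $W$, such as a constant and the spline scores of $X_i$, $(WX)_i$ and $(W^2X)_i$. Normalize them so that $n^{-1}\sum_iZ_iZ_i^\top=I$.

Let $G$ be a twice continuously differentiable distribution function whose density is symmetric and supported on $[-1,1]$, and put $h=n^{-1/4}\Lambda^{-2}$. Following the smoothed estimating equations of Kaplan and Sun (2017), define

$$\widehat m_a(\theta)=\frac1n\sum_{i=1}^nZ_i\Big[G\Big(\frac{\langle D_i,\theta\rangle-Y_i(t)}h\Big)-\tau\Big],\qquad \widehat\theta_a\in\arg\min_{\theta\in\Theta_K}|\widehat m_a(\theta)|.$$

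We compute $\widehat\theta_a$ on a product grid $\mathcal A_n\subset\mathcal A$ with at most $n^C$ points.

The population counterparts are

$$P_{ia}(\theta)=\Pr\{Y_i(t)\le\langle D_i,\theta\rangle\},\qquad m_a(\theta)=\frac1n\sum_iZ_i\{P_{ia}(\theta)-\tau\},\qquad T_a=m_a'(\theta_a).$$

Let $J_a$ and $\widehat J_a$ be the restrictions of $T_a$ and $\widehat m_a'(\widehat\theta_a)$ to $\mathbb H_K$. The following conditions are imposed for all $i$ and $a$.

**Assumption 1.** There are independent innovations $\varepsilon_1,\dots,\varepsilon_n$, a closed convex set $\mathcal C\subset\mathcal H^{r_\rho}$ and a constant $\kappa\in(0,1)$ such that:

(i) $A=W(I-\kappa W)^{-1}$ satisfies $\|A\|\le\Lambda$.

(ii) $Y_i=F_i(\widetilde Y_i)$, where $F_i:\mathcal C\to\mathcal C$ is a $\kappa$-Lipschitz map determined by $\varepsilon_i$. For some $y_0\in\mathcal C$, we have $\|X_i\|+\|y_0\|\le\Lambda$ and $\mathrm E\|F_i(y_0)\|^q\le C_q\Lambda^q$ for every $q\ge1$.

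(iii) $F_i(y)(t)=\langle(1,X_i,y),\theta_a\rangle+\xi_{ia}\sigma_{ia}(y)$ on $\mathcal C$, where $\xi_{ia}$ and $\sigma_{ia}$ are determined by $\varepsilon_i$. The function $\sigma_{ia}$ is $\Lambda$-Lipschitz and at least $1/\Lambda$. Also $\Pr(\xi_{ia}\le0)=\tau$, and $\Pr(|\xi_{ia}|\le x)\le\Lambda x$ for $x>0$.

**Assumption 2.** For some $s_n>0$ and some constant $\gamma\in(0,1/4)$:

(i) $\|\theta_a\|\le M-1$. On $\{\|\theta\|\le M+1\}$, the derivative $P_{ia}'$ exists, is bounded by $\Lambda$ and is $\Lambda$-Lipschitz.

(ii) $K\le L\le CK$ and $|Z_i|\le n^{1/4}$.

(iii) $|J_a\delta|\ge s_n\|\delta\|$ on $\mathbb H_K$. Moreover, $|m_a(\theta)|\ge s_n\|\theta-\theta_a\|/\Lambda$ whenever $\theta\in\Theta_K$ and $\|\theta-\theta_a\|\ge h$.

(iv) $K^2/s_n^4\le n^{1-4\gamma}$, $\ \|\theta_a-\theta_{aK}\|\le n^{-1/4-\gamma}$, and $b_n:=\sup_a|T_a(\theta_a-\theta_{aK})|\le\Lambda n^{-1/2}$.

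**Remark 3.1.** Assumption 1(i) holds for every row-normalized symmetric matrix whose original row sums are comparable, because $\sup_k\|W^k\|$ is then bounded. This includes the long-range weights $w_{ij}\propto(1+|i-j|)^{-1}$ in FBB's simulations.

Assumption 1(iii) with $\sigma_{ia}=1$ covers independent heteroskedastic errors. It also covers quantile-dependent spillovers. Take $F_i(y)(t)=\langle(1,X_i,y),\theta_{(U_i(t),t)}\rangle$ with uniform $U_i(t)$, where the index has $\tau$-derivative at least $1/\Lambda$ and $\|\partial_\tau\theta_a\|\le\Lambda$. Then $\xi_{ia}=U_i(t)-\tau$, and $\sigma_{ia}$ is an average of that derivative.

The smoothness in Assumption 2(i) holds, after enlarging $\Lambda$, if $Y_i(t)$ has a bounded Lipschitz density given $\widetilde Y_i$. Assumption 2(iii) is a quantitative form of FBB's rank and uniqueness conditions.

For a linear functional $\ell$ on $\mathbb H_K$, identified with its representer, put

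$$v_{a,\ell}=J_a(J_a^*J_a)^{-1}\ell,\qquad S_a=\frac1n\sum_iZ_i\psi_{ia},\qquad\psi_{ia}=\mathbf 1(\xi_{ia}\le0)-\tau.$$

Define $\widehat v_{a,\ell}$ in the same way from $\widehat J_a$. The summands of $S_a$ are independent, and $S_a$ has covariance $\tau(1-\tau)I/n$.

**Theorem 3.1.** *Under Assumptions 1 and 2, with probability tending to one, simultaneously for all $a\in\mathcal A_n$ and all $\ell$,*

$$\big|\ell(\widehat\theta_a-\theta_{aK})+v_{a,\ell}^\top S_a\big|\le|v_{a,\ell}|\Big(b_n+\frac1{\sqrt n\log^2n}\Big),\qquad|\widehat v_{a,\ell}-v_{a,\ell}|\le n^{-\gamma/2}|v_{a,\ell}|.$$

For correctly specified spline spaces, this yields the conclusions of FBB's Theorem 3.1 and Corollary 3.1 under spatial dependence.

**Corollary 3.1.** *Suppose also that $K$, $L$ and $\mathcal A_n$ are fixed, $\theta_a\in\mathbb H_K$, the $J_a$ have injective limits, and the covariance of $(\sqrt nS_a)_{a\in\mathcal A_n}$ converges. Then $\sqrt n(\widehat\theta_a-\theta_a)_{a\in\mathcal A_n}$ is asymptotically centered normal.*

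*Suppose further that, at a grid level $\tau$, the surfaces lie in fixed tensor-product spline spaces whose $t$-factors are determined by their grid values. Then the $\sqrt n$-scaled errors of the least-squares spline fits in $t$ converge in $C([0,1]^2)$ to finite-rank Gaussian processes.*

We now turn to the true surfaces. For $\omega=(a,f,x)\in\mathcal A_n\times\{\beta,\rho\}\times[0,1]$, let $\ell$ evaluate block $f$ at $x$, and write $v_\omega=v_{a,\ell}$. Put

$$f(\omega)=f_\tau(t,x),\quad f_K(\omega)=\ell(\theta_{aK}),\quad\widehat f(\omega)=\ell(\widehat\theta_a),\quad\mathrm{se}(\omega)=\{\tau(1-\tau)/n\}^{1/2}|v_\omega|.$$

Define $\widehat{\mathrm{se}}$ from $\widehat v_\omega$. Let $\mathbb G_n$ be the centered Gaussian process with the covariance of $\mathbb L_n(\omega)=-v_\omega^\top S_a/\mathrm{se}(\omega)$.

With independent standard normal multipliers $\varepsilon_i^*$, set

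$$\mathbb G_n^*(\omega)=\frac{1}{n\,\widehat{\mathrm{se}}(\omega)}\sum_i\varepsilon_i^*\,\widehat v_\omega^\top Z_i\,\widehat\psi_{ia},\qquad\widehat\psi_{ia}=\mathbf 1\{Y_i(t)\le\langle D_i,\widehat\theta_a\rangle\}-\tau.$$

Let $\widehat c$ be the conditional $(1-\alpha_0)$-quantile of $\sup_\omega|\mathbb G_n^*|$. The band is $\widehat f\pm\widehat c\,\widehat{\mathrm{se}}$, with its endpoints extended to $\mathcal A$ by bilinear interpolation.

Call the grid *fine* if the same interpolation reproduces the true surfaces with uniform error at most $n^{-1/2-\gamma}$. A fine grid of polynomial size exists whenever the surfaces are Hölder in $a$, uniformly in $x$.

**Theorem 3.2.** *Let Assumptions 1 and 2 hold, and suppose that*

$$\sqrt n\,b_n+\sup_\omega\frac{|f(\omega)-f_K(\omega)|}{\mathrm{se}(\omega)}=o\{(\log n)^{-1/2}\}.\tag{3.2}$$

*Then*

$$\sup_{z}\Big|\Pr\Big(\sup_\omega\frac{|\widehat f-f|}{\widehat{\mathrm{se}}}\le z\Big)-\Pr\Big(\sup_\omega|\mathbb G_n|\le z\Big)\Big|\to0.$$

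*If the grid is fine, then with probability tending to $1-\alpha_0$ the band contains $\beta_\tau(t,s)$ and $\rho_\tau(t,u)$ for all $\tau\in\mathcal T$ and all $t,s,u\in[0,1]$.*

### 3.3 Selection of the truncation level and rates of convergence

To obtain rates we use link conditions of the kind in Chen and Christensen (2018). Given ill-posedness exponents $p_f\ge r_f$, put $\|\delta\|_w^2=\delta_0^2+\|\delta_\beta\|_{-p_\beta}^2+\|\delta_\rho\|_{-p_\rho}^2$.

**Assumption 3.** For some $\nu_\beta,\nu_\rho>1/2$:

(i) $\|f_\tau(t,\cdot)-\Pi_kf_\tau(t,\cdot)\|_0\le Ck^{-\nu_f}$ for all $k$ and $a$, and the grid is fine.

(ii) $c\|\delta\|_w\le|T_a\delta|\le C\|\delta\|_w$ for $\delta\in\mathbb H_K$, and $|T_a\delta|\le C\sum_fK_f^{-p_f}\|\delta_f\|_0$ for $\delta\perp\mathbb H_K$.

(iii) $K_f\ge(n\log^2n)^{1/(2\nu_f+2p_f)}$, and $s_n=c\min_fK_f^{r_f-p_f}$ satisfies $K^2/s_n^4\le n^{1-4\gamma}$.

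Part (i) covers Sobolev smoothness $\nu_f$ up to the spline order. Dimensions satisfying (iii) exist, for some $\gamma>0$, whenever

$$\max_f\frac1{2(\nu_f+p_f)}+\max_f\frac{p_f-r_f}{\nu_f+p_f}<\frac12.\tag{3.3}$$

If $r_f$ can be taken arbitrarily close to $p_f-\frac12$, as in Section 4, then $\min_f(\nu_f+p_f)>2$ suffices. Dimensions chosen for a lower bound on $\nu_f$ remain valid for every larger $\nu_f$.

We adapt to the actual smoothness by applying the method of Lepski (1990) to a single fit. Fix $f$. Let $\widehat V_k$ be the supremum of $|\widehat v_{a,\ell}|$ over $a\in\mathcal A_n$ and over the functionals $\ell(\theta)=(\Pi_j\theta_f)(x)$ with $j\le k$ and $x\in[0,1]$. Put $\widehat\lambda_k=C_0\widehat V_k(\log n/n)^{1/2}$. Here $C_0$ is a large constant that depends only on $r_\beta$, $r_\rho$ and the exponent bounding the grid size.

Let $\widehat k$ be the smallest $k$ such that

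$$\sup_{a\in\mathcal A_n,\,x}|\Pi_k\widehat f-\Pi_j\widehat f|\le4\widehat\lambda_j\qquad\text{for all }k\le j\le K_f.$$

Let $\check f$ be the interpolant of $\Pi_{\widehat k}\widehat f$. Finally, let $\mathcal P_n$ be the class of designs and laws satisfying Assumptions 1–3 with common constants, and put

$$R_{n,f}=(\log n/n)^{(\nu_f-1/2)/(2\nu_f+2p_f)}.$$

**Theorem 3.3.** *For some $C$ and for both $f=\beta$ and $f=\rho$,*

$$\sup_{\mathcal P_n}\Pr\Big\{\sup_{\tau,t,x}|\check f_\tau(t,x)-f_\tau(t,x)|>CR_{n,f}\Big\}\to0.$$

*The conclusions of Theorem 3.2 hold uniformly over $\mathcal P_n$. If $K_f\asymp(n\log^2n)^{1/(2\nu_f+2p_f)}$, the band for $f$ has maximal width $O_p(R_{n,f}\log^{3/2}n)$.*

## 4 A Gaussian benchmark

We now give an explicit family that satisfies all the assumptions. Suppose that

$$r_f<p_f-\tfrac12,\qquad p_\rho\ge p_\beta+\nu_\beta+\tfrac12.\tag{4.1}$$

The second inequality reflects the fact that the instruments reach the spatial lag through $\beta$.

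Let $W$ satisfy Assumption 1(i), $\|W\|\le C$ and $\operatorname{tr}(W^\top W)\ge cn$. If $\mathcal T\ne\{1/2\}$, let $W$ also be circulant. Nearest-neighbor weights on a ring are one example.

For signs $x_{ik}=\pm1$, put

$$X_i=\sum_kk^{-p_\beta}x_{ik}\phi_k,\qquad\beta^0(t,s)=\sum_kk^{p_\beta-p_\rho}\phi_k(t)\phi_k(s).$$

With independent standard normal $\varepsilon_i$, consider

$$Y_i(t)=\int\widetilde Y_i(u)g_\rho(u)\,du+\int X_i(s)\{\beta^0(t,s)+g_\beta(s)\}\,ds+\varepsilon_i,\tag{4.2}$$

where $\|g_f\|_0\le\eta$ and $\|g_f-\Pi_kg_f\|_0\le k^{-\nu_f}$ for all $k$. On the ring, the lag is endogenous whenever $\int g_\rho\ne0$. The instruments are a constant and the first $\max_fK_f$ scores of $X_i$ and $(WX)_i$.

**Theorem 4.1.** *Assume (4.1) and Assumption 3(iii). Let the constants $M,C,C_q,1/c$ defining $\mathcal P_n$ be large enough, and let the grid mesh be a sufficiently high power of $1/n$. Then there are signs $x_{ik}$ and a constant $\eta>0$ such that every model (4.2) belongs to $\mathcal P_n$ for large $n$. Moreover, for some $c'>0$ and both $f=\beta$ and $f=\rho$,*

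$$\liminf_{n\to\infty}\ \inf_{\widetilde f}\ \sup_{\text{models }(4.2)}\Pr\Big\{\sup_{\tau,t,x}|\widetilde f_\tau(t,x)-f_\tau(t,x)|\ge c'R_{n,f}\Big\}\ge\frac12,$$

*where the infimum is over all estimators.*

**Remark 4.1.** Under these conditions, $R_{n,f}$ is the minimax rate, including its logarithmic factor. Since $\sqrt nR_{n,f}\to\infty$, no estimator has a whole-surface $\sqrt n$ limit uniformly over $\mathcal P_n$. Theorem 3.2 provides a studentized substitute for the limit discussed in FBB's Remark 3.1.

## 5 Conclusion

The true SFoF-QR surfaces can be estimated at the minimax sup-norm rate, and covered by asymptotically exact simultaneous bands, under the dependence that the model itself generates. The bootstrap needs no spatial blocks, because the leading term involves only the independent signs of the structural errors.

Several limitations remain. Unlike FBB, we require moments of all orders and a quantitative identification condition, and we do not treat misspecified fixed spline spaces. The criterion is nonconvex, and we give no polynomial-time algorithm for it. The bands do not adapt to the smoothness. The rates outside (3.3), which matter when the error curves are rough, are left open.

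---

# Supplementary material

## S1 Identification and the two-stage formulation

FBB's supplementary Assumption 4 makes the instrument vectors i.i.d., and these vectors contain the scores of both $X_i$ and $(WX)_i$. The scores of $(WX)_i$ are a function of the instrument vectors at the other sites. They are therefore independent of themselves, and hence constant. Their covariance is $\sum_jw_{ij}^2$ times that of the scores of $X_i$, so all the scores are constant. This contradicts the positive definiteness in FBB's supplementary Assumption 5(iii).

Fitted-value quantile estimators, such as that of Kim and Muller (2004), are known to be unreliable under heterogeneous effects (Chernozhukov and Hansen, 2006). Here is an exact SAR instance.

Arrange the sites in pairs $\{i,i'\}$ with $w_{ii'}=1$. Take constant curves and constant working spaces, so that the roughness penalties vanish. Let $z=\Phi^{-1}(\tau)$ and

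$$Y_i=\tfrac34Y_{i'}+X_i+(X_i+X_{i'})(\varepsilon_i-z),$$

where the $X_i\sim U[1,2]$ and $\varepsilon_i\sim N(0,1)$ are all independent. Use the instruments $(1,X_i,X_{i'})$.

**Proposition S1.1.** *If $z\notin[1/3,2]$, the true parameter is the unique solution of the population IV moment condition. Nevertheless, the two-stage estimator of $\rho=3/4$ converges in probability to $(3-2z)/(4-2z)$, which is about $2.53$ at $\tau=0.99$.*

*Proof.* Solving the pair of equations gives

$$Y_i=\tfrac{16}7\big\{X_i+\tfrac34X_{i'}+(X_i+X_{i'})(\varepsilon_i+\tfrac34\varepsilon_{i'}-\tfrac74z)\big\}.$$

The conditional $\tau$-quantile is $\pi_1X_i+\pi_2X_{i'}$, with $\pi_1=\frac{16}7(1-\frac z2)\neq0$ and $\pi_2=\frac{16}7(\frac34-\frac z2)$. Quantile regression is consistent for these coefficients, by convexity and the independence of the pairs.

The first-stage coefficient of $X_{i'}$ therefore tends to $\pi_1$. The second-stage regressors span the same space as the instruments, so $\widehat\rho\to\pi_2/\pi_1$ in probability.

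For uniqueness, take any trial parameter and write its spatial coefficient as $\frac34+\frac7{16}d$. The conditional $\tau$-quantile of the residual is linear in the instruments. Using this linear function itself as an instrument shows that it must vanish at any solution. Its coefficient on $X_{i'}$ is

$$z\Big[\big\{(1-\tfrac34d)^2+d^2\big\}^{1/2}-1+\tfrac74d\Big]-d=d(z\vartheta-1),$$

where $\vartheta\in[1/2,3]$ by the triangle inequality. Hence $d=0$, and the other two coefficients then equal their true values. ∎

## S2 Proofs for Theorem 3.1 and Corollary 3.1

Write $x\lessapprox y$ if $x\le n^{o(1)}y$, with a deterministic factor that depends only on $\Lambda$ and the constants in the assumptions. Put $\varrho=n^{-1/4-\gamma}$.

The normalization of the instruments gives $|n^{-1}\sum_iZ_iy_i|^2\le n^{-1}\sum_iy_i^2$ for all real $y_i$. Hence $m_a'$ is bounded by $\Lambda$ and is $\Lambda$-Lipschitz. Summing the same inequality over an orthonormal basis gives $Ks_n^2\le\|J_a\|_{\mathrm{HS}}^2\le\Lambda^2$. Together with Assumption 2(iv), this yields

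$$K\le\Lambda n^{1/4-\gamma},\qquad s_n^{-1}\le n^{1/4-\gamma},\qquad\sqrt{K/n}\le s_n\varrho.\tag{S2.1}$$

Let $e_0=(1,0,0)$. Since $\mathrm E\widehat m_a(\theta)=\int m_a(\theta+hxe_0)G'(x)\,dx$ and $G'$ is symmetric, for $\|\theta\|\le M$ we have

$$|\mathrm E\widehat m_a(\theta)-m_a(\theta)|\le\Lambda h^2,\qquad\|\mathrm E\widehat m_a'(\theta)-m_a'(\theta)\|\le\Lambda h.\tag{S2.2}$$

**Truncation.** By Markov's inequality there is $B$ with $\Lambda\le B=n^{o(1)}$ such that $\mathcal E=\bigcap_i\{\|F_i(y_0)\|\le B\}$ has probability at least $1-n^{-2}$. Under $\Pr^\circ=\Pr(\cdot\mid\mathcal E)$ the innovations remain independent.

The contraction property gives

$$\|Y_i-y_0\|\le\kappa\sum_jw_{ij}\|Y_j-y_0\|+\|F_i(y_0)-y_0\|.$$

The matrix $(I-\kappa W)^{-1}$ is nonnegative with row sums $(1-\kappa)^{-1}$. It follows that $\mathrm E\|D_i\|^2\le C\Lambda^2$. It also follows that, on $\mathcal E$, every $\widetilde Y_i$ lies in $\mathcal C_B=\{y\in\mathcal C:\|(1,X_j,y)\|\le C_1B\text{ for all }j\}$ for a constant $C_1$.

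The norms of $\widehat m_a(\theta)$, $\widehat m_a'(\theta)$ and $S_a$ have second moments at most $C\Lambda^2/h^2$. By the Cauchy–Schwarz inequality, their expectations under $\Pr$ and $\Pr^\circ$ differ by at most

$$C\Lambda/(nh)\le n^{-2/3}.\tag{S2.3}$$

The next lemma handles the dependence. It shows that a summand which is active only on a rare event at its own site keeps a small variance under feedback.

**Lemma S2.1.** *Let $g_i:\mathcal C_B\to\mathbb R$ and $\chi_i\in\{0,1\}$ be determined by $\varepsilon_i$. Suppose that the supremum norm and the Lipschitz constant of $g_i$ are at most $H\chi_i$, and that $\Pr^\circ(\chi_i=1)\le\pi$. Then, with $\Pr^\circ$-probability at least $1-\exp(-\frac12K\log^2n)$,*

$$\Big|\frac1n\sum_iZ_i\{g_i(\widetilde Y_i)-\mathrm E^\circ g_i(\widetilde Y_i)\}\Big|\lessapprox H\sqrt{K/n}\,(\pi+n^{-1/4})^{1/2}.$$

*Proof.* Fix a unit vector $v$. Put $z_i=v^\top Z_i$, $\Sigma=\sum_iz_ig_i(\widetilde Y_i)$ and $U=\sum_iz_i^2\chi_i$. A superscript $(j)$ means that $\varepsilon_j$ has been replaced by an independent copy under $\Pr^\circ$.

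The distances $d_i=\|Y_i-Y_i^{(j)}\|$ satisfy $d_i\le\kappa(Wd)_i+CB\mathbf 1(i=j)$. Hence $\|\widetilde Y_i-\widetilde Y_i^{(j)}\|\le CBA_{ij}$, and

$$|\Sigma-\Sigma^{(j)}|\le H|z_j|(\chi_j+\chi_j^{(j)})+CBH\sum_iA_{ij}|z_i|\chi_i.$$

Squaring, summing over $j$ and using $\|A\|\le\Lambda$ gives

$$V:=\sum_j\mathrm E^\circ\{(\Sigma-\Sigma^{(j)})^2\mid\varepsilon_1,\dots,\varepsilon_n\}\le CH^2B^2\Lambda^2(U+\mathrm E^\circ U).$$

Theorem 2 of Boucheron, Bousquet, Lugosi and Massart (2005) applies to any function of independent variables. It gives $\|\Sigma-\mathrm E^\circ\Sigma\|_{L^q}\le C\sqrt q\,\|V\|_{L^{q/2}}^{1/2}$ for $q\ge2$.

The summands of $U$ are independent and lie in $[0,\sqrt n]$, and $\mathrm E^\circ U\le n\pi$. Thus $\mathrm E^\circ e^{U/\sqrt n}\le e^{2\sqrt n\pi}$, which gives $\|U\|_{L^{q/2}}\le2n\pi+Cq\sqrt n$.

Take $q=K\log^2n$, so that $q\sqrt n\lessapprox n^{3/4}$ by (S2.1). Markov's inequality gives the asserted bound in direction $v$, outside an event of probability $e^{-q}$. A union bound over a $1/2$-net of the unit sphere, which has at most $5^L$ points, completes the proof. ∎

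**Lemma S2.2.** *Let $E_a=\mathbb H_K+\mathbb R\theta_a$. With probability tending to one, the following hold for all $a\in\mathcal A_n$.*

*(a) $|\widehat m_a(\theta)-m_a(\theta)|\lessapprox\sqrt{K/n}\,(1+\|\theta-\theta_a\|/h)$ for all $\theta\in\Theta_K$.*

*(b) $|\{\widehat m_a'(\theta)-T_a\}\delta'|\lessapprox n^{-1/4}\|\delta'\|$ for all $\theta,\delta'\in E_a$ with $\|\theta-\theta_a\|\le h$.*

*(c) $|\widehat m_a(\theta_a)-S_a|\le\Lambda h^2+n^{-1/2-\gamma/2+o(1)}$.*

*Proof.* Fix $a$ and $\theta$, and write $\delta=\theta-\theta_a$. Define

$$Q_i(y)=\frac{\langle(1,X_i,y),\delta\rangle-\xi_{ia}\sigma_{ia}(y)}h,\qquad\chi_i=\mathbf 1\{|\xi_{ia}|\le\Lambda(h+C_1B\|\delta\|)\}.$$

If $\chi_i=0$, then $G(Q_i)=\mathbf 1(\xi_{ia}\le0)$ and $G'(Q_i)=0$ throughout $\mathcal C_B$. If $\chi_i=1$, then the Lipschitz constant of $Q_i$ is at most $(\|\delta\|+\Lambda|\xi_{ia}|)/h\lessapprox1+\|\delta\|/h$. When $\|\delta\|\le h$, we also have $\Pr^\circ(\chi_i=1)\lessapprox n^{-1/4}$.

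We apply Lemma S2.1 three times.

* For (a), take $g_i=G(Q_i)$, with every indicator replaced by one and $H\lessapprox1+\|\delta\|/h$.
* For (b), take $g_i(y)=h^{-1}G'(Q_i(y))\langle(1,X_i,y),\delta'\rangle$ with $\|\delta'\|=1$, so that $H\lessapprox n^{1/4}$. The deviation is $\lessapprox n^{1/8}\sqrt{K/n}\lessapprox n^{-1/4}$.
* For (c), take $\delta=0$ and $g_i=G(Q_i)-\mathbf 1(\xi_{ia}\le0)$, so that $H\lessapprox1$. The deviation is $\lessapprox n^{-1/8}\sqrt{K/n}\lessapprox n^{-1/2-\gamma/2}$.

The means are controlled by (S2.2), (S2.3), $m_a(\theta_a)=0$ and $\|m_a'(\theta)-T_a\|\le\Lambda\|\delta\|$.

For uniformity, take $n^{-2}$-nets for $\theta$ and $1/2$-nets for unit vectors $\delta'$. Together with $\mathcal A_n$, these have $\exp\{O(K\log n)\}$ elements, so a union bound applies. On $\mathcal E$, both $\widehat m_a$ and $\widehat m_a'$ are Lipschitz in $\theta$ with constant at most $CB^2/h^2\le n$. The bounds therefore extend from the nets. Finally, $\Pr(\mathcal E)\to1$. ∎

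*Proof of Theorem 3.1.* Work on the event of Lemma S2.2, and put $\delta=\widehat\theta_a-\theta_a$.

*Step 1: localization.* Taylor's formula gives $|m_a(\theta_{aK})|\le b_n+\Lambda\varrho^2\lessapprox n^{-1/2}$. Minimality, part (a) and (S2.1) then give

$$|\widehat m_a(\widehat\theta_a)|\le|\widehat m_a(\theta_{aK})|\lessapprox s_n\varrho,\qquad|m_a(\widehat\theta_a)|\lessapprox s_n\varrho\,(1+\|\delta\|/h).\tag{S2.4}$$

If $\|\delta\|\ge h$, Assumption 2(iii) would imply $1\lessapprox\varrho/h=n^{-\gamma}\Lambda^2$, which fails for large $n$. Hence $\|\delta\|<h$, and

$$s_n\|\widehat\theta_a-\theta_{aK}\|\le|T_a\delta|+b_n\le|m_a(\widehat\theta_a)|+\Lambda h^2+b_n\lessapprox s_n\varrho.$$

Thus $\|\delta\|\lessapprox\varrho$, and $\widehat\theta_a$ is interior to $\Theta_K$.

*Step 2: linearization.* Integrate (b) along the segment from $\theta_a$ to $\widehat\theta_a$, and use (c). This gives

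$$\widehat m_a(\widehat\theta_a)=S_a+J_a(\widehat\theta_a-\theta_{aK})+T_a(\theta_{aK}-\theta_a)+\Delta_a,\qquad|\Delta_a|\le n^{-1/2}\Lambda^{-3}+n^{-1/2-\gamma/2+o(1)}.\tag{S2.5}$$

Write $v=v_{a,\ell}=J_a\delta'$, where $\|\delta'\|\le|v|/s_n$. The first-order condition is $\widehat J_a^*\widehat m_a(\widehat\theta_a)=0$. By (b) and (S2.4),

$$|v^\top\widehat m_a(\widehat\theta_a)|=\big|\{(J_a-\widehat J_a)\delta'\}^\top\widehat m_a(\widehat\theta_a)\big|\lessapprox|v|\,n^{-1/2-\gamma}.$$

Multiply (S2.5) by $v^\top$ and use $J_a^*v=\ell$. This proves the first assertion.

*Step 3: the estimated weights.* Factor $J_a=OR$, with $O$ an isometry and $\|R^{-1}\|\le1/s_n$. By (b) and (S2.1), $\widehat O=\widehat J_aR^{-1}$ satisfies $\|\widehat O-O\|\lessapprox n^{-\gamma}$.

With $\lambda=(R^*)^{-1}\ell$, we have $v=O\lambda$, $|v|=\|\lambda\|$ and $\widehat v=\widehat O(\widehat O^*\widehat O)^{-1}\lambda$. Hence $|\widehat v-v|\lessapprox n^{-\gamma}|v|$. ∎

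*Proof of Corollary 3.1.* Here $b_n=0$. The summands of $\sqrt nS_a$ are independent and bounded by $n^{-1/4}$, so the Lindeberg theorem and Theorem 3.1 give the first claim. The spline fit is a fixed linear map into $C([0,1]^2)$ that reproduces the true surfaces. The continuous mapping theorem gives the second claim. ∎

## S3 Proof of Theorem 3.2

We use three results of Chernozhukov, Chetverikov and Kato for vectors in $\mathbb R^p$, $p\ge3$.

* **(F1)** (2017, Proposition 2.1.) Take $n$ independent centered vectors whose coordinates are bounded by $B_0\ge1$ and have average variance one. On rectangles, the law of their normalized sum differs from the Gaussian law with the same covariance by at most $C\{B_0^2\log^7(pn)/n\}^{1/6}$.
* **(F2)** (2017, Lemma A.1, Nazarov's inequality.) The maximum of a centered Gaussian vector with unit variances falls in any interval of length $\epsilon$ with probability at most $C\epsilon\sqrt{\log p}$.
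* **(F3)** (2015, Theorem 2.) Take two centered Gaussian vectors, one with unit variances, whose covariances differ entrywise by at most $\Delta<1$. The Kolmogorov distance between their maxima is at most $C\Delta^{1/3}\log^{2/3}(p/\Delta)$.

Maxima of absolute values are covered by appending the negatives of the coordinates.

*Step 1: discretization.* Put $\bar v_\omega=v_\omega/|v_\omega|$. Since $\phi_1=1$ and $\|J_a\|\le\Lambda$, we have $|v_\omega|\ge1/\Lambda$. By (3.1) and (S2.1), $x\mapsto\bar v_\omega$ is then $n^{r_f+1}$-Lipschitz. On the event of Theorem 3.1, so is its estimated version $\widehat{\bar v}_\omega$.

Restrict $x$ to a grid of mesh $n^{-r_f-3}$. This moves each unit vector by at most $n^{-2}$ and leaves polynomially many $\omega$.

Each of $\mathbb L_n$, $\mathbb G_n$ and $\mathbb G_n^*$ is the inner product of such a unit vector with an $L$-vector indexed by $a$. The largest norm of these $L$-vectors is $O_p(\sqrt n)$, by $|S_a|\le1$ and the Gaussian maximal inequality. Discretization therefore changes each supremum by $O_p(n^{-3/2})$.

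*Step 2: Gaussian approximation.* Hoeffding's inequality gives $\Pr(|\bar v_\omega^\top S_a|>y)\le2e^{-2ny^2}$, so $\sup|\mathbb L_n|=O_p(\sqrt{\log n})$. Theorem 3.1 and (3.2) now yield

$$\sup_\omega\big|(\widehat f-f)/\widehat{\mathrm{se}}-\mathbb L_n\big|=o_p\{(\log n)^{-1/2}\}.$$

Apply (F1) with $B_0=Cn^{1/4}$, and absorb the remainders by (F2). This proves the first assertion.

*Step 3: the bootstrap.* On $\mathcal E$ and the event of Lemma S2.2, $|\langle D_i,\widehat\theta_a-\theta_a\rangle|\lessapprox\varrho$. Hence $\widehat\psi_{ia}\ne\psi_{ia}$ implies $|\xi_{ia}|\le h$. With $z_{i\omega}=\bar v_\omega^\top Z_i$, it follows that

$$\frac1n\sum_i\big(\widehat{\bar v}_\omega^{\top}Z_i\widehat\psi_{ia}-z_{i\omega}\psi_{ia}\big)^2\le2|\widehat{\bar v}_\omega-\bar v_\omega|^2+\frac2n\sum_iz_{i\omega}^2\mathbf 1(|\xi_{ia}|\le h).$$

We have $\sum_iz_{i\omega}^2z_{i\omega'}^2\le n^{3/2}$. By Hoeffding's inequality, the last average and all the averages $n^{-1}\sum_iz_{i\omega}z_{i\omega'}\psi_{ia}\psi_{ia'}$ lie within $n^{-1/4}\log n$ of their means. This holds simultaneously on the discretized index set, with probability tending to one.

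The displayed quantity is therefore $O(n^{-\gamma})$. By the Cauchy–Schwarz inequality, the conditional covariance of $\mathbb G_n^*$ is entrywise within $O(n^{-\gamma/2})$ of the covariance of $\mathbb G_n$.

By (F3), with probability tending to one, $\widehat c$ lies between the quantiles of $\sup|\mathbb G_n|$ at levels $1-\alpha_0\pm o(1)$. Write $\Xi=\sup|\widehat f-f|/\widehat{\mathrm{se}}$. By Step 2 and (F2), both $\Pr(\Xi\le\widehat c)$ and $\Pr(\Xi\le\widehat c-n^{-\gamma/2})$ tend to $1-\alpha_0$.

Coverage on $\mathcal A$ implies the first event. On a fine grid, the second event implies coverage on $\mathcal A$, because $\widehat{\mathrm{se}}\ge c/(\Lambda\sqrt n)$. ∎

## S4 Proof of Theorem 3.3

All the bounds above depend only on $\Lambda$ and the constants in the assumptions, so they are uniform over $\mathcal P_n$.

Assumption 3 gives $b_n\le C/(\sqrt n\log n)$. Applying (3.1) on dyadic blocks gives $\sup|f-\Pi_kf|\le Ck^{1/2-\nu_f}$.

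For $\ell(\theta)=(\Pi_k\theta_f)(x)$ with $k\le K_f$, Assumption 3(ii) gives

$$|v_{a,\ell}|=\sup_{\delta\in\mathbb H_K\setminus\{0\}}\frac{|\ell(\delta)|}{|J_a\delta|}\asymp\Big\{\sum_{j\le k}j^{2p_f}\phi_j(x)^2\Big\}^{1/2}\asymp k^{p_f+1/2}.$$

For the last lower bound, keep the terms with $j>\epsilon k$ for a small fixed $\epsilon$, and use both sides of the first inequality in (3.1).

The left side of (3.2) is thus $O(1/\log n)$, and Theorem 3.2 applies. Since $\widehat c=O_p(\sqrt{\log n})$, the band has width $O_p\{K_f^{p_f+1/2}(\log n/n)^{1/2}\}$. This gives the stated width, because $\nu_f>1/2$.

Next, apply Theorem 3.1 and the discretized Hoeffding bound of Section S3 to all $k\le K_f$ at once. With probability tending to one,

$$\sup_{a\in\mathcal A_n,\,x}|\Pi_k(\widehat f-f)|\le\widehat\lambda_k\asymp k^{p_f+1/2}(\log n/n)^{1/2}\qquad\text{for all }k\le K_f.$$

Let $k^*=\lceil C_2(n/\log n)^{1/(2\nu_f+2p_f)}\rceil$, which is at most $K_f$ for large $n$. If $C_2$ is large, the bias is at most $\widehat\lambda_k$ for $k\ge k^*$. Thus $\sup|\Pi_k\widehat f-f|\le2\widehat\lambda_k$ for $k^*\le k\le K_f$.

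Since $\widehat\lambda_k$ is nondecreasing, $\widehat k\le k^*$. Therefore

$$\sup|\Pi_{\widehat k}\widehat f-f|\le4\widehat\lambda_{k^*}+2\widehat\lambda_{k^*}\le CR_{n,f}.$$

Interpolation adds at most $n^{-1/2-\gamma}$. ∎

## S5 Proof of Theorem 4.1

Write $|y|_n=|y|/\sqrt n$ and $x_k=(x_{ik})_{i\le n}$. Put

$$\mu_i^0=\Big(1,\ X_i,\ \sum_kk^{-p_\rho}(Wx_k)_i\phi_k\Big),\qquad\mu^0\delta=(\langle\mu_i^0,\delta\rangle)_{i\le n}.$$

By (4.1), $\|\mu_i^0\|\le C$.

*Step 1: the design.* Draw the signs independently and uniformly. Consider the normalized Gram matrix of the vectors $\mathbf 1,x_k,Wx_k$ for $k\le\max_fK_f$. Since $\operatorname{tr}W=0$, its mean is diagonal, with entries in $[c,C]$. Each entry has variance $O(1/n)$, and $K^2=o(n)$. Its eigenvalues are therefore bounded above and below with probability tending to one.

An $n\times m$ sign matrix has expected norm at most $C(\sqrt n+\sqrt m)$. Summing over dyadic blocks and using $p_f>1/2$, the matrix with columns $k^{-p_f}x_k$, $k>K_f$, has expected norm at most $C\sqrt nK_f^{-p_f}$.

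By Markov's inequality, we can therefore fix signs for which $|Z_i|\le C\sqrt K\le n^{1/4}$ and

$$|\mu^0\delta|_n\asymp\|\delta\|_w\quad(\delta\in\mathbb H_K),\qquad|\mu^0\delta|_n\le C\sum_fK_f^{-p_f}\|\delta_f\|_0\quad(\delta\perp\mathbb H_K).\tag{S5.1}$$

For $\delta\in\mathbb H_K$, the vector $\mu^0\delta$ lies in the span of the instruments. Since $K\le L\le2K$, Assumption 2(ii) holds.

*Step 2: the remaining assumptions.* Let $z_\tau=\Phi^{-1}(\tau)$. For $\eta\le\kappa$, Assumption 1 holds with $\mathcal C=\mathcal H^{r_\rho}$, $\alpha_\tau=z_\tau$, $\xi_{ia}=\varepsilon_i-z_\tau$ and $\sigma_{ia}=1$.

By (3.1) and (4.1), $\beta^0$ satisfies the approximation bound in Assumption 3(i). Its dyadic block at level $k$ is $O(k^{1+p_\beta-p_\rho})$ and has Lipschitz constant $O(k^{2+p_\beta-p_\rho})$. Since $p_\rho-p_\beta>1$, it is Hölder, and the grid is fine.

For $k\ge2$, the vector of $k$th scores of the responses equals $k^{-p_\rho}x_k$. The vector of first scores of the lags equals $\Gamma(x_1+\zeta+\varepsilon)$, where

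$$\Gamma=W(I-g_{\rho1}W)^{-1},\qquad\zeta_i=\langle g_\beta,X_i\rangle+\sum_{k\ge2}g_{\rho k}k^{-p_\rho}(Wx_k)_i=O(\eta),$$

and $g_{\rho k}=\langle g_\rho,\phi_k\rangle$. The absolute row sums of $\Gamma-W$ are $O(\eta)$, so $\Gamma_{ii}=O(\eta)$.

Let $\mu_i=\mathrm ED_i$, $\delta=\theta-\theta_a$ and $d=\langle\delta_\rho,\phi_1\rangle$. Then $|\langle\mu_i-\mu_i^0,\delta\rangle|\le C\eta|d|$, and

$$P_{ia}(\theta)=\Phi\Big(\frac{z_\tau+\langle\mu_i,\delta\rangle}{\varsigma_i(d)}\Big),\qquad\varsigma_i(d)^2=1-2d\,\Gamma_{ii}+d^2\sum_j\Gamma_{ij}^2.$$

For small $\eta$ and $|d|\le2M$, we have $\frac12\le\varsigma_i(d)\le C$ and $|1-\varsigma_i(d)|\le2|d|$. This gives Assumption 2(i).

Differentiating gives $P_{ia}'(\theta_a)\delta=\Phi'(z_\tau)\langle\mu_i^0,\delta\rangle+O(\eta|d|)$. Note that $|d|\le\|\delta\|_w$, and that $d=0$ for $\delta\perp\mathbb H_K$. Hence (S5.1) gives Assumption 3(ii) for small $\eta$.

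Assumption 3 implies the first part of Assumption 2(iii). It also gives $b_n\le C/(\sqrt n\log n)$ and $\|\theta_a-\theta_{aK}\|\le C/(s_n\sqrt n\log n)$, and thus Assumption 2(iv).

It remains to check global identification. The number $z_\tau\{1-\varsigma_i(d)\}$ does not depend on $i$, because either $z_\tau=0$ or $W$ is circulant. For $\theta\in\Theta_K$, put

$$\delta'=\theta-\theta_{aK}+z_\tau\{1-\varsigma_i(d)\}e_0\in\mathbb H_K.$$

By the mean value theorem,

$$P_{ia}(\theta)-\tau=\varpi_i\langle\mu_i,\delta'+\theta_{aK}-\theta_a\rangle,\qquad c\le\varpi_i\le C.$$

Take the inner product with $\mu^0\delta'$, which lies in the span of the instruments. For small $\eta$, (S5.1) gives

$$|m_a(\theta)|\ge c\|\delta'\|_w-C\eta|d|-Cn^{-1/2}\ge cs_n\|\delta'\|-Cn^{-1/2}.$$

Also $\|\theta-\theta_{aK}\|\le\|\delta'\|+C|d|\le C\|\delta'\|$. If $\|\delta\|\ge h$, then $\|\theta-\theta_{aK}\|\ge\|\delta\|/2$. Since $\sqrt n\,s_nh\to\infty$, we obtain $|m_a(\theta)|\ge cs_n\|\delta\|$. All the assumptions therefore hold.

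*Step 3: the lower bound.* Fix $f$, and let $N=\lceil(n/\log n)^{1/(2\nu_f+2p_f)}\rceil$. For large $n$, $2N\le K_f$.

We construct points $u_l$ and functions $\upsilon_l$ for $l\le N/2$. Given $u_1,\dots,u_{l-1}$, consider the functions in $\operatorname{span}\{\phi_k:N<k\le2N\}$ that vanish at these points. They form a space of dimension at least $N/2$, and the diagonal of its reproducing kernel integrates to that dimension. The space therefore contains a function $\upsilon_l$ with $\|\upsilon_l\|_0=1$ and $\upsilon_l(u_l)\ge\sqrt{N/2}$ at some point $u_l$.

For $l'>l$ we have $\upsilon_{l'}(u_l)=0$, so $\sup|\upsilon_l-\upsilon_{l'}|\ge\sqrt{N/2}$.

Under hypothesis $l$, let $g_f=\epsilon N^{-\nu_f}\upsilon_l$, and set the other $g$ to zero. For small $\epsilon$, these are models of the form (4.2), with $g_{\rho1}=0$. Their surfaces are separated by $\epsilon N^{1/2-\nu_f}/\sqrt2\asymp R_{n,f}$.

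The only part of the data whose law depends on $l$ is the vector of first response scores. It is $N(x_1+\zeta,I)$, and (S5.1) gives

$$|\zeta|^2\le Cn\epsilon^2N^{-2\nu_f-2p_f}\le C\epsilon^2\log n.$$

All pairwise Kullback–Leibler divergences are thus at most $C\epsilon^2\log n$. By Fano's inequality, every test has maximal error probability at least

$$1-\frac{C\epsilon^2\log n+\log2}{\log\lfloor N/2\rfloor},$$

which exceeds $1/2$ for small $\epsilon$ and large $n$. An estimator within half the separation would identify $l$, and the claim follows. ∎
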